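\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,bbm}
\usepackage{natbib}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\1}{\mathbbm{1}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Absolute regularity and exact mixing rates\\ for multivariate Hawkes processes}
\author{Claude}
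\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The strong mixing coefficient of a stationary multivariate linear Hawkes process is known to decay polynomially when the reproduction functions have a moment of order larger than one.
We show that the process is absolutely regular if and only if the sum $h$ of these functions satisfies $\int_0^\infty t\min\{h(t),h(t)^2\}\,\dd t<\infty$.
We also determine which reproduction functions achieve a given polynomial or logarithmic rate.
In the regularly varying case, we obtain asymptotic equivalents, with their constants, for both the $\alpha$- and the $\beta$-mixing coefficients.
\end{abstract}

\section{Introduction}

In a linear Hawkes process \citep{Hawkes1971}, every event adds a deterministic reproduction function to the rate of later events.
Equivalently, the process is a superposition of independent branching clusters started by Poisson immigrants \citep{Hawkes1974}.
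The reproduction functions used in practice often decay slowly, as does the Omori law for aftershocks \citep{Ogata1988}.
Since many statistical methods require distant observations to be nearly independent, one would like to read the mixing properties of the process from these functions.

The available results give sufficient conditions.
Ergodicity follows from the cluster structure \citep{Westcott1971}.
\citet{Reynaud2006} coupled distant blocks with independent ones by discarding long clusters, and \citet{Graham2021} constructed regeneration times.
For exponential reproduction functions, \citet{Dion2021} proved exponential $\beta$-mixing by Markovian methods.
Under a moment of order $1+\gamma$ with $\gamma>0$, \citet{Cheysson2022} used positive association to bound the $\alpha$-mixing coefficient of the univariate process by $O(\tau^{-\gamma})$.
The work closest to ours is that of \citet{Boly2023}, who proved under the same assumption that the multivariate process has rate $O(\tau^{-\gamma'})$ for every $\gamma'<\gamma$.
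Functions without a first moment escape these two theorems, and \citet{Tang2026} recently treated them with cumulants in place of mixing.
For general point processes, \citet{Heinrich2013} studied the consequences of $\beta$-mixing, and \citet{Poinas2019} bounded the coefficient between windows of finite volume.

In this work we give a necessary and sufficient condition for $\beta$-mixing, also called absolute regularity, which applies to arbitrary reproduction functions.
It is the counterpart for Hawkes processes of the criterion of \citet{Ibragimov1969} for Gaussian processes.
The condition comes with upper and lower bounds on the coefficient in terms of a single norm of the reproduction functions.
In particular, the assumption of \citet{Boly2023} gives $\beta$-mixing at rate $o(\tau^{-\gamma})$, and no better $\beta$-mixing rate follows from it.
The criterion also shows that moments and tails do not decide the question: of two reproduction functions with tail masses of the same order, one may give an absolutely regular process while the other does not.

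We then turn to regularly varying reproduction functions and compute the leading term of both coefficients.
As in the Gaussian theory \citep{Ibragimov1978}, the answer involves the singular values of a Hankel operator.
It also involves the mean of the reciprocal of the conditional intensity, which is the Fisher information rate for the baseline.

Section \ref{sec:def} describes the model, and Section \ref{sec:main} states the results and gives examples.
The two theorems are proved in Sections \ref{sec:proof1} and \ref{sec:proof2}.

\section{Main definitions}\label{sec:def}

\subsection{Notation}

For a point process $\N=(N_1,\dots,N_d)$ on $\R$, we write $\N_{|A}$ for its restriction to $A$, and $N=\sum_iN_i$ for the process without its types.
The integral of a function $\phi$ against a measure $\mu$ is $\mu(\phi)$.
For an $\R^d$-valued function $\phi$, we set $\norm{\phi}_1=\sum_j\int|\phi_j|$, $\norm{\phi}_2^2=\sum_j\int\phi_j^2$ and $\norm{\phi}_\infty=\max_j\sup|\phi_j|$.
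We write $x\wedge y$ for the minimum, and $f\asymp g$ when $f=O(g)$ and $g=O(f)$ at infinity.
The letters $c$ and $C$ denote positive constants that depend only on the model and may change from line to line.

\subsection{The multivariate linear Hawkes process}

Let $\eta=(\eta_1,\dots,\eta_d)$ have positive entries, the smallest being $\eta_*$.
Let $h_{ij}:\R\to\R_+$ be integrable functions that vanish on $(-\infty,0]$, and set
\[
h=\sum_{i,j=1}^dh_{ij},\qquad \M=\bigl(\norm{h_{ij}}_1\bigr)_{1\le i,j\le d}.
\]

\begin{assumption}\label{ass:sub}
The matrix $\M$ has spectral radius less than $1$.
\end{assumption}

Immigrants of type $i$ arrive on $\R$ as a Poisson process of rate $\eta_i$.
Each point of type $i$ at time $s$ independently produces children of type $j$ as a Poisson process of intensity $h_{ij}(\cdot-s)$.
The resulting process $\N$ is the stationary Hawkes process \citep{Hawkes1974,Daley2003}.
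It has conditional intensities
\[
\lambda_j(t)=\eta_j+\sum_{i=1}^d\int h_{ij}(t-s)\,N_i(\dd s)
\]
and mean intensities $(m_1,\dots,m_d)^\intercal=(\mathbf I-\M^\intercal)^{-1}\eta$.
We put $m=\sum_im_i$, and a tilde denotes centring, as in $\widetilde N_i(\dd s)=N_i(\dd s)-m_i\,\dd s$.

A cluster $\chi$ consists of an immigrant and all its descendants, with their times, types and genealogy.
The clusters form a Poisson process, whose intensity measure we call $\nu$.
We write $|\chi|$ for the number of points of $\chi$, and $\chi(\phi)$ for the sum of $\phi$ over their times.
Under $\E_i$, the variables $S$ and $L$ are the size and the last time of a cluster whose immigrant has type $i$ and time $0$.

The size $S$ has a finite exponential moment.
Indeed, for small $\epsilon>0$, the vector $\mathbf u=2\epsilon(\mathbf I-\M)^{-1}\mathbf 1$ satisfies
$\epsilon\mathbf 1+\M(e^{\mathbf u}-\mathbf 1)=\mathbf u-\epsilon\mathbf 1+O(\epsilon^2)\le\mathbf u$ entrywise.
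An induction on the number of generations then gives $\E_ie^{\epsilon S}\le e^{u_i}$.

Set $\sigma^2=\sum_i\eta_i\E_iS^2$.
If $|\phi_i|\le\phi\in L^1\cap L^2$ for all $i$, then Campbell's formula and the inequality $\chi(\phi)^2\le|\chi|\,\chi(\phi^2)$ give
\begin{equation}\label{eq:var}
\Var\Bigl(\sum_iN_i(\phi_i)\Bigr)\le\int\chi(\phi)^2\,\nu(\dd\chi)\le\sigma^2\norm{\phi}_2^2 .
\end{equation}
Centred integrals therefore extend by continuity to all of $L^2$.

\section{Main results}\label{sec:main}

\subsection{Absolute regularity of the multivariate Hawkes process}

For $\tau\ge0$, let $\N^-=\N_{|(-\infty,0]}$ and $\N^+=\N_{|(\tau,\infty)}$.
Let $\check\N$ be an independent copy of $\N$, and for a bounded measurable function $F$ put
\[
\Delta_\tau(F)=\E F(\N^-,\N^+)-\E F(\check\N^-,\N^+).
\]
By stationarity, the strong mixing and absolute regularity coefficients \citep[see][]{Bradley2005} are
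\[
\alpha_\N(\tau)=\sup_{\mathcal A,\mathcal B}\bigl|\Delta_\tau(\1_{\mathcal A\times\mathcal B})\bigr|,
\qquad
\beta_\N(\tau)=\frac12\sup_{|F|\le1}\bigl|\Delta_\tau(F)\bigr|,
\]
where $\mathcal A$ and $\mathcal B$ range over measurable sets of configurations.
Both are nonincreasing, and $2\alpha_\N\le\beta_\N\le1$.
The process is absolutely regular if $\beta_\N(\tau)\to0$.

Our bounds involve the norm of $h$ in the space $L^1+L^2$ of the measure $t\,\dd t$ on $(\tau,\infty)$:
\begin{equation}\label{eq:kappa}
\kappa(\tau)=\inf\Bigl\{\int_\tau^\infty tf(t)\,\dd t+\Bigl(\int_\tau^\infty tg(t)^2\,\dd t\Bigr)^{1/2}:\ f,g\ge0,\ f+g=h\Bigr\}.
\end{equation}

\begin{theorem}\label{thm:criterion}
Let $\N$ be a multivariate Hawkes process satisfying Assumption \ref{ass:sub}.
\begin{enumerate}
\item[(i)] The process $\N$ is absolutely regular if and only if
\begin{equation}\label{eq:criterion}
\int_0^\infty t\,\min\{h(t),h(t)^2\}\,\dd t<\infty .
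\end{equation}
When \eqref{eq:criterion} fails, $\beta_\N(\tau)=1$ for every $\tau\ge 0$.
\item[(ii)] There are constants $c,C>0$ and $q\in(0,1)$, depending only on $\eta$ and $\M$, such that for all $\tau\ge1$,
\begin{equation}\label{eq:twosided}
c\,\min\{1,\kappa(2\tau)\}\le\beta_\N(\tau)\le C\sum_{k=1}^\infty q^k\,\kappa(\tau/k^2).
\end{equation}
\end{enumerate}
\end{theorem}

Call $\varrho:[0,\infty)\to(0,\infty)$ a \emph{moderate rate} if it is nonincreasing, tends to $0$, and $\varrho(\tau)/\varrho(2\tau)$ is bounded.
Negative powers of $1+\tau$ and of $\log(2+\tau)$ are moderate rates.
On these scales the two sides of \eqref{eq:twosided} agree.
We do not claim that they agree when $\kappa$ decays faster than every power.

\begin{corollary}\label{cor:rates}
Let Assumption \ref{ass:sub} hold.
\begin{enumerate}
\item[(a)] For every moderate rate $\varrho$, we have $\beta_\N=O(\varrho)$ if and only if $\kappa=O(\varrho)$, and likewise with $o$ in place of $O$.
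If $\kappa\asymp\varrho$, then $\beta_\N\asymp\varrho$.
\item[(b)] For every $p\ge0$, the series $\sum_nn^p\beta_\N(n)$ converges if and only if $\sum_nn^p\kappa(n)$ does.
\item[(c)] If $\int t^{1+\gamma}h(t)\,\dd t<\infty$ for some $\gamma\ge0$, then $2\alpha_\N(\tau)\le\beta_\N(\tau)=o(\tau^{-\gamma})$.
Conversely, for every positive function $\omega$ tending to $0$, there is a univariate process with this moment finite and $\limsup_{\tau\to\infty}\tau^\gamma\beta_\N(\tau)/\omega(\tau)=\infty$.
\end{enumerate}
\end{corollary}

Part (c) contains Theorem 3.1 of \citet{Boly2023}.
Part (b) is the form needed in statistics, where limit theorems such as that of \citet{Doukhan1994} assume summable coefficients.

\subsection{Exact asymptotics of the mixing coefficients}

\begin{assumption}\label{ass:rv}
There are $\theta>0$, a positive function $r$ that is regularly varying at infinity with index $-(1+\theta)$, and a nonzero matrix $\mathbf A$, such that $h_{ij}(t)/r(t)\to A_{ij}$ as $t\to\infty$ for all $i,j$.
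\end{assumption}

Define the positive definite matrices
\[
\bm\Sigma=(\mathbf I-\M^\intercal)^{-1}\diag(m_1,\dots,m_d)(\mathbf I-\M)^{-1},
\qquad
\mathbf J=\diag\Bigl(\E\frac1{\lambda_1(0)},\dots,\E\frac1{\lambda_d(0)}\Bigr).
\]
The first is the Bartlett spectral density at frequency zero.
Let $s_1\ge s_2\ge\cdots$ be the singular values of the Hilbert--Schmidt operator on $\mathcal H=L^2(\R_+;\R^d)$ with kernel
\begin{equation}\label{eq:hankel}
(u,v)\longmapsto(1+u+v)^{-1-\theta}\;\bm\Sigma^{1/2}\mathbf A\mathbf J^{1/2}.
\end{equation}

\begin{theorem}\label{thm:exact}
Under Assumptions \ref{ass:sub} and \ref{ass:rv},
\[
\lim_{\tau\to\infty}\frac{\alpha_\N(\tau)}{\tau r(\tau)}=\frac{s_1}{2\pi},
\qquad
\lim_{\tau\to\infty}\frac{\beta_\N(\tau)}{\tau r(\tau)}=\frac1{\sqrt{2\pi}}\,\E\Bigl[\Bigl(\sum_{n\ge1}s_n^2G_n^2\Bigr)^{1/2}\Bigr],
\]
where the $G_n$ are independent standard normal variables.
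\end{theorem}

\subsection{Three examples}

The function $\kappa$ is explicit in two opposite situations:
\begin{align}
\kappa(\tau)&=\Bigl(\int_\tau^\infty th(t)^2\,\dd t\Bigr)^{1/2}&&\text{if this number is finite and at least }\sup_{t>\tau}h(t),\label{eq:flat}\\
\kappa(\tau)&=\int_\tau^\infty th(t)\,\dd t&&\text{if }\int_\tau^\infty t\,\1_{\{h(t)>0\}}\,\dd t\le1.\label{eq:sparse}
\end{align}
Both follow from the Cauchy--Schwarz inequality, applied to the last term of $\int th^2=\int thf+\int thg$ and of $\int th=\int tf+\int tg$ respectively.

\paragraph{Monotone functions.}
If every $h_{ij}$ is eventually nonincreasing, then $th(t)\to0$, so \eqref{eq:criterion} holds.
All such processes are absolutely regular, however heavy the tails.
For instance, if $h(t)\asymp t^{-1}(\log t)^{-p}$ with $p>1$, then \eqref{eq:flat} gives $\beta_\N(\tau)\asymp(\log\tau)^{1/2-p}$.

\paragraph{The Omori law.}
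Let $d=1$ and $h(t)=a(1+t)^{-1-\theta}$ with $0<a<\theta$.
Let $\norm{H_\theta}$ be the norm of the operator on $L^2(\R_+)$ with kernel $(1+u+v)^{-1-\theta}$. Then
\[
\alpha_\N(\tau)\sim\frac{a\,\norm{H_\theta}}{2\pi(1-a/\theta)}\,\sqrt{\E[\lambda(0)]\,\E[1/\lambda(0)]}\;\tau^{-\theta}.
\]
The theorem of \citet{Boly2023} applies when $\theta>1$, and gives the exponents below $\theta-1$.

\paragraph{A comb.}
Let $d=1$ and let $h$ be the indicator function of $\bigcup_{n\ge1}(n,n+an^{-1-\theta}]$, with $\theta>0$ and $a>0$ small.
Its tail mass $\int_\tau^\infty h$ has order $\tau^{-\theta}$, as for the Omori law.
Yet $\beta_\N\equiv1$ when $\theta\le1$, and \eqref{eq:sparse} gives $\beta_\N(\tau)\asymp\tau^{1-\theta}$ when $\theta>1$.

\section{Proof of Theorem \ref{thm:criterion}}\label{sec:proof1}

We first derive the theorem from a few auxiliary results, whose proofs occupy the later subsections.
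All constants in the proof of the theorem depend only on $\eta$ and $\M$.

\subsection{Layout of the proof}

The upper bound rests on the following observation.
Once the short-lived descendance of the past has been revealed, the past acts on the future only as a random addition to the immigration rate.
The mean of this addition creates no dependence, and its fluctuations need only be small in $L^2$.

For a locally integrable $b:(0,\infty)\to\R^d$ with $b\ge\eta$, let $Q_b$ be the law of the cluster process $\Y$ whose immigrants arrive on $(0,\infty)$ at rate $b$.
We also write $Q_b[\,\cdot\,]$ for the expectation.
The conditional intensities of $\Y$ are $\lambda^b_j(t)=b_j(t)+\sum_i\int h_{ij}(t-s)Y_i(\dd s)$.
For $\zeta\in\mathcal H$, define the stochastic integral
\begin{equation}\label{eq:score}
V_b(\zeta)=\sum_{j=1}^d\int_0^\infty\frac{\zeta_j(t)}{\lambda^b_j(t)}\bigl(Y_j(\dd t)-\lambda_j^b(t)\,\dd t\bigr).
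\end{equation}
It is linear in $\zeta$, and $Q_b[V_b(\zeta)^2]\le\norm{\zeta}_2^2/\eta_*$.

\begin{lemma}\label{lem:linear}
If $b\ge\eta$ and $b+\zeta\ge\eta$, then for every measurable $F$ with $|F|\le1$,
\[
\bigl|Q_{b+\zeta}[F]-Q_b[F]-Q_b[F\,V_b(\zeta)]\bigr|\le C\norm{\zeta}_2^2 .
\]
\end{lemma}

Fix $\tau\ge1$ and $\delta\in(0,1/2]$.
Set $\ell_0=(1-\delta)\tau$ and $\ell_k=\delta\tau/(k(k+1))$ for $k\ge1$, so that $\sum_{k\ge0}\ell_k=\tau$.
Let $\Z_0=\N^-$, and let $\Z_1$ consist of the children of points of $\Z_0$ that are born in $(0,\ell_0]$.
For $k\ge1$, let $\Z_{k+1}$ consist of the children of points of $\Z_k$ that are born at most $\ell_k$ after their parent.
No point of any $\Z_k$ lies after $\tau$.
Let $\mathcal G=\sigma(\Z_k,k\ge0)$.

For a measurable $f$ with $0\le f\le h$, put $f_{ij}=fh_{ij}/h$, with $0/0=0$, and define for $t>0$
\begin{align*}
\xi^0_j[f](t)&=\1_{\{t>\ell_0\}}\sum_i\int f_{ij}(t-s)\,Z_{0i}(\dd s),\\
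\xi^k_j[f](t)&=\sum_i\int\1_{\{t-s>\ell_k\}}f_{ij}(t-s)\,Z_{ki}(\dd s),\qquad k\ge1 .
\end{align*}
Set $\xi=\sum_{k\ge0}\xi^k[h]$ and $\zeta^k[f]=\xi^k[f]-\E\xi^k[f]$.
Since $\eta_j+\xi_j\le\lambda_j$, the function $\xi$ has bounded mean and is almost surely locally integrable.

\begin{proposition}\label{prop:expansion}
Let $\xi=\xi'+\xi''$, where $\xi'$ and $\xi''$ are nonnegative and $\mathcal G$-measurable.
Put $b=\eta+\E\xi''$ and $\zeta=\xi''-\E\xi''$, and assume that $\E\norm{\zeta}_2^2<\infty$.
Let $\Y$ have law $Q_b$ and be independent of $\mathcal G$, and let $\Y^+=\Y_{|(\tau,\infty)}$.
Then, whenever $|F|\le1$,
\[
\Bigl|\Delta_\tau(F)-\E\bigl[F(\N^-,\Y^+)V_b(\zeta)\bigr]\Bigr|\le C\bigl(\E\norm{\xi'}_1+\E\norm{\zeta}_2^2\bigr).
\]
\end{proposition}

The next lemma controls the right-hand side.

\begin{lemma}\label{lem:moments}
There are $q_0\in(0,1)$ and numbers $w_k(\tau)\le Cq_0^k$, tending to $0$ as $\tau\to\infty$ for each $k$, such that the following holds.
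For $0\le f\le h$, $t>\ell_0$ and $k\ge1$,
\begin{align}
\E\norm{\xi^0[f]}_1&\le m\int_{\ell_0}^\infty xf(x)\,\dd x,
&\E\bigl[\zeta_j^0[f](t)^2\bigr]&\le\sigma^2\int_t^\infty f(x)^2\,\dd x,\label{eq:mom0}\\
\E\norm{\xi^k[f]}_1&\le\tau w_k(\tau)\int_{\ell_k}^\infty f(x)\,\dd x,
&\E\norm{\zeta^k[f]}_2^2&\le d\,\tau w_k(\tau)\int_{\ell_k}^\infty f(x)^2\,\dd x.\label{eq:momk}
\end{align}
\end{lemma}

The lower bound uses a dual description of $\kappa$.
Let $\Psi_\tau$ be the set of measurable $\psi:\R\to[0,1]$ that vanish outside a bounded subset of $(\tau,\infty)$ and satisfy $\int t\psi(t)^2\,\dd t\le1$.
Write $\langle h,\psi\rangle=\int th(t)\psi(t)\,\dd t$.

\begin{lemma}\label{lem:kappa}
If \eqref{eq:criterion} holds, then $\kappa$ is bounded and decreases to $0$.
Otherwise $\kappa\equiv\infty$.
In both cases $\kappa(\tau)\le\sup_{\psi\in\Psi_\tau}\langle h,\psi\rangle$.
\end{lemma}

Each $\psi$ provides a bilinear statistic of the past and the future that detects their dependence.

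\begin{proposition}\label{prop:lower}
For $\tau\ge1$ and $\psi\in\Psi_{2\tau}$ with $\langle h,\psi\rangle>0$,
\[
\beta_\N(\tau)\ge c\,\min\{1,\langle h,\psi\rangle\}
\qquad\text{and}\qquad
\beta_\N(\tau)\ge1-\frac{C}{\langle h,\psi\rangle}.
\]
\end{proposition}

We can now prove the theorem.
Lemma \ref{lem:kappa} and Proposition \ref{prop:lower} give the lower bound in \eqref{eq:twosided}.
If \eqref{eq:criterion} fails, they also give $\beta_\N(\tau)=1$ for $\tau\ge1$, hence for all $\tau$, and the upper bound is trivial.

Suppose that \eqref{eq:criterion} holds, and take $\delta=1/2$.
For each $k\ge0$, choose a decomposition $h=f_k+g_k$ whose cost in the definition of $\kappa(\ell_k)$ is at most $\kappa(\ell_k)+\epsilon$, where $\epsilon>0$.
Let $\xi'=\sum_k\xi^k[f_k]$ and $\xi''=\sum_k\xi^k[g_k]$.
For $k\ge1$ and $x>\ell_k$ we have $\tau\le2k(k+1)x$.
Lemma \ref{lem:moments} and Minkowski's inequality therefore give
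\[
B:=\E\norm{\xi'}_1+\bigl(\E\norm{\zeta}_2^2\bigr)^{1/2}\le C\sum_{k\ge0}(k+1)^2q_0^{k/2}\bigl(\kappa(\ell_k)+\epsilon\bigr).
\]
By Proposition \ref{prop:expansion} and the bound following \eqref{eq:score}, $\beta_\N(\tau)\le C(B+B^2)$.
As $\beta_\N\le1$, this implies $\beta_\N(\tau)\le CB$.
Let $\epsilon\to0$ and note that $\ell_k\ge\tau/(2k+2)^2$.
We obtain the upper bound in \eqref{eq:twosided} with $q=q_0^{1/8}$.
It tends to $0$ by Lemma \ref{lem:kappa} and dominated convergence, which completes the proof.

\subsection{Proof of Lemma \ref{lem:linear}: expansion of the likelihood ratio}

Let $V_t$ be the integral \eqref{eq:score} stopped at time $t$, and let $v(t)=\eta_*^{-1}\sum_j\int_0^t\zeta_j^2$.
The predictable quadratic variation of $V$ satisfies $\dd\langle V\rangle_t\le\dd v(t)$.
If $v(\infty)>1$, the quantity to be bounded is at most $2+v(\infty)^{1/2}\le3v(\infty)$.
We may thus assume that $v(\infty)\le1$.

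Under $Q_b$ and $Q_{b+\zeta}$ the process does not explode, and along every locally finite path the intensities are positive and locally integrable.
The likelihood formula for point processes \citep{Jacod1975} states that the two laws are then equivalent on each interval $(0,t]$, with a density $\mathcal L_t$ of $Q_{b+\zeta}$ with respect to $Q_b$ that solves
\[
\mathcal L_t=1+\int_0^t\mathcal L_{s-}\,\dd V_s .
\]
Stop $\mathcal L$ when it first exceeds $n$, apply the It\^o isometry and Gronwall's lemma, and let $n\to\infty$.
This gives $Q_b[\mathcal L_t^2]\le e^{v(t)}$.
Hence $\mathcal L_t$ converges in $L^2$ to the density $\mathcal L_\infty$ on the whole half-line.
Since $\mathcal L_\infty-1-V_\infty=\int_0^\infty(\mathcal L_{s-}-1)\,\dd V_s$,
\[
Q_b\bigl[(\mathcal L_\infty-1-V_\infty)^2\bigr]\le\int_0^\infty(e^{v(s)}-1)\,\dd v(s)=e^{v(\infty)}-1-v(\infty)\le v(\infty)^2 .
\]
The lemma follows from the Cauchy--Schwarz inequality.

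\subsection{Proof of Proposition \ref{prop:expansion}}

Split the children of each point of $\Z_k$ into early and late ones.
The threshold is the time $\ell_0$ if $k=0$, and the time of the parent plus $\ell_k$ if $k\ge1$.
The two groups are independent Poisson processes.
The $\Z_k$ are built from the immigrants on $(-\infty,0]$ and from early children alone.
So, given $\mathcal G$, the late children and the immigrants on $(0,\infty)$ together form a Poisson process of intensity $\eta+\xi$, and each of them starts an independent cluster.
These clusters contain all points of $\N$ outside the $\Z_k$, and in particular all points after $\tau$.
The conditional law of $\N^+$ given $\mathcal G$ is therefore the law of $\Y^+$ under $Q_{\eta+\xi}$.

The immigration rate $\xi'$ produces a point with probability at most $\norm{\xi'}_1$.
Replacing $Q_{\eta+\xi}$ by $Q_{\eta+\xi''}=Q_{b+\zeta}$ thus changes the expectation of $F$ by at most $2\norm{\xi'}_1$.
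Take $\check\N$ independent of everything else, and let $\mathbf X$ be either $\N^-$ or $\check\N^-$.
Conditioning on $\mathcal G$ and $\check\N$ and applying Lemma \ref{lem:linear}, we get
\[
\Bigl|\E F(\mathbf X,\N^+)-\E F(\mathbf X,\Y^+)-\E\bigl[F(\mathbf X,\Y^+)V_b(\zeta)\bigr]\Bigr|\le2\E\norm{\xi'}_1+C\E\norm{\zeta}_2^2 .
\]
The term $\E F(\mathbf X,\Y^+)$ is the same for both choices of $\mathbf X$.
When $\mathbf X=\check\N^-$, the term containing $V_b(\zeta)$ vanishes, because $V_b$ is linear and continuous and $\zeta$ is centred and independent of $(\check\N,\Y)$.
Subtracting the two estimates proves the proposition.

\subsection{Proof of Lemma \ref{lem:moments}: moments of the additional immigration}

For $t>\ell_0$ we have $\sum_j\E\xi^0_j[f](t)\le m\int_t^\infty f$.
Integrating over $t$ gives the first part of \eqref{eq:mom0}.
The second part is \eqref{eq:var}.

Let $k\ge1$, and let $\chi_k$ be the set of points of a cluster $\chi$ that belong to $\Z_k$.
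It is a function of $\chi$ alone.
If it is nonempty, then $|\chi|>k$, the immigrant arrives at some time $y\le0$, and $\chi$ has a point in $(0,\tau]$.
A point born $x$ after the immigrant lies in $(0,\tau]$ for a set of $y\le0$ of length $x\wedge\tau$.
Hence
\[
\int|\chi_k|\,\dd\nu\le\int|\chi_k|^2\,\dd\nu\le\tau w_k(\tau),
\qquad
w_k(\tau):=\sum_i\eta_i\E_i\Bigl[S^3\1_{\{S>k\}}\Bigl(1\wedge\frac L\tau\Bigr)\Bigr].
\]
The stated properties of $w_k$ follow from the exponential moment of $S$ and from $L<\infty$.

Now $\xi_j^k[f](t)$ is a sum over the Poisson process of clusters.
Campbell's formula for the mean gives the first part of \eqref{eq:momk}.
The formula for the variance and the Cauchy--Schwarz inequality give
\[
\Var\xi^k_j[f](t)\le\int|\chi_k|\sum_{s\in\chi_k}\1_{\{t-s>\ell_k\}}f(t-s)^2\,\nu(\dd\chi).
\]
Integrating over $t$ and summing over $j$ gives the second part.

\subsection{Proof of Lemma \ref{lem:kappa}: duality for $\kappa$}

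Under \eqref{eq:criterion}, take $f=h\1_{\{h>1\}}$ and $g=h\1_{\{h\le1\}}$ to obtain the first claim.
The second holds because $\int_0^\tau th(t)\,\dd t<\infty$ and, for every decomposition,
\begin{equation}\label{eq:pointwise}
h\wedge h^2\le2f+4g^2 .
\end{equation}

For $T>\tau$, let $\kappa_T$ be the quantity \eqref{eq:kappa} computed for $h_T=h\1_{(\tau,T]}$.
Then $\liminf_{T\to\infty}\kappa_T\ge\kappa(\tau)$.
This follows from $\kappa(\tau)\le\kappa_T+\kappa(T)$ when \eqref{eq:criterion} holds, and from \eqref{eq:pointwise} when it fails.
It remains to find $\psi\in\Psi_\tau$ with $\langle h,\psi\rangle\ge\kappa_T$.

If $\int t\1_{\{h_T>0\}}\,\dd t\le1$, take $\psi=\1_{\{h_T>0\}}$.
Otherwise there is, by continuity, a level $z>0$ such that $\psi=1\wedge(h_T/z)$ satisfies $\int t\psi^2\,\dd t=1$.
Put $g=z\psi$ and $f=(h_T-z)_+$.
Then $f+g=h_T$ and $f\psi=f$, so that
\[
\langle h,\psi\rangle=\int tf\,\dd t+z=\int tf\,\dd t+\Bigl(\int tg^2\,\dd t\Bigr)^{1/2}\ge\kappa_T .
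\]

\subsection{Proof of Proposition \ref{prop:lower}: the lower bound}

Define
\[
\Gamma(x,y)=\psi(y-x)\1_{\{x\le0,\ y>\tau\}},\qquad a(x)=\norm{\Gamma(x,\cdot)}_2,\qquad a'(y)=\norm{\Gamma(\cdot,y)}_2 .
\]
These functions have bounded support.
They take values in $[0,1]$, since $\int\psi^2\le\int t\psi^2\le1$.
Moreover $\norm{a}_2^2=\norm{a'}_2^2=\iint\Gamma^2=\int(t-\tau)\psi(t)^2\,\dd t\le1$.
Only clusters that meet a fixed bounded interval matter below.
We restrict $\nu$ to them, which makes it finite.

For two clusters, put $\Gamma(\chi,\chi')=\sum_{x\in\chi}\sum_{y\in\chi'}\Gamma(x,y)$, and let $\Gamma_\chi=\Gamma(\chi,\chi)$.
Under $\nu$, the clusters made of an immigrant at $x$ and a single further point at $y$ have density at least $\eta_*e^{-2\norm{h}_1}h(y-x)$.
Since $t-\tau\ge t/2$ on the support of $\psi$,
\begin{equation}\label{eq:Lambda}
\Lambda:=\int(1\wedge\Gamma_\chi)\,\nu(\dd\chi)\ge\int_{\{|\chi|=2\}}\Gamma_\chi\,\nu(\dd\chi)\ge c\,\langle h,\psi\rangle .
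\end{equation}

\paragraph{Interpolation.}
We pass from the product law to the joint law by the usual interpolation for infinitely divisible distributions \citep{Houdre1998}.
For $s\in[0,1]$, let $\Phi_0,\Phi_1,\Phi_2$ be independent Poisson processes of clusters under $\P^s$, with intensities $s\nu$, $(1-s)\nu$ and $(1-s)\nu$.
Let $N'$ collect the times of the points of $\Phi_0+\Phi_1$, and $N''$ those of $\Phi_0+\Phi_2$.
On the relevant interval, each has the law of $N$.
They are independent for $s=0$ and equal for $s=1$.

Let $F$ be a bounded function of the points of $N'$ in the support of $a$ and those of $N''$ in the support of $a'$.
Differentiating $\E^sF$ in $s$ \citep[Chapter 19]{Last2017} gives
\begin{equation}\label{eq:interp}
\Delta_\tau(F)=\int_0^1\!\!\int\E^s\bigl[\nabla_\chi F\bigr]\,\nu(\dd\chi)\,\dd s,
\end{equation}
where
\[
\nabla_\chi F=F(N'+\chi,N''+\chi)-F(N'+\chi,N'')-F(N',N''+\chi)+F(N',N'').
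\]

First take $F=\arctan(\widetilde N'(a))\arctan(\widetilde N''(a'))$.
Then $\nabla_\chi F$ is a product of two nonnegative increments of $\arctan$.
By \eqref{eq:var}, with probability at least $1/2$, both $|\widetilde N'(a)|$ and $|\widetilde N''(a')|$ are at most $2\sigma$.
On this event the increments are at least $c(1\wedge\chi(a))$ and $c(1\wedge\chi(a'))$.
So \eqref{eq:interp} gives
\begin{equation}\label{eq:rankone}
\int\bigl(1\wedge\chi(a)\bigr)\bigl(1\wedge\chi(a')\bigr)\,\nu(\dd\chi)\le C\beta_\N(\tau).
\end{equation}

\paragraph{The test statistic.}
Let $U=\iint\Gamma(x,y)\,\widetilde N'(\dd x)\widetilde N''(\dd y)$.
Separating the pairs of points that come from the same cluster, we write
\[
U=I+D,\qquad D=\sum_{\chi\in\Phi_0}\Gamma_\chi\ge0 .
\]
Here $I$ is a double Wiener--It\^o integral with respect to $(\Phi_0,\Phi_1,\Phi_2)$.
Its kernel is $\Gamma(\chi,\chi')$, with $\chi$ taken from $\Phi_0+\Phi_1$ and $\chi'$ from $\Phi_0+\Phi_2$.
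The isometry for these integrals \citep[Chapter 12]{Last2017}, followed by \eqref{eq:var} in each variable, gives
\begin{equation}\label{eq:I}
\E^sI^2\le2\iint\Gamma(\chi,\chi')^2\,\nu(\dd\chi)\nu(\dd\chi')\le2\sigma^4 .
\end{equation}

\paragraph{Large $\Lambda$.}
Under $\P^1$, the variable $\sum_{\chi\in\Phi_0}(1\wedge\Gamma_\chi)\le D$ has mean $\Lambda$ and variance at most $\Lambda$.
Under $\P^0$ we have $U=I$.
By Chebyshev's inequality,
\begin{align*}
\beta_\N(\tau)&\ge\P^1(U>\Lambda/2)-\P^0(U>\Lambda/2)\\
&\ge1-\P^1(D\le3\Lambda/4)-\P^1(I\le-\Lambda/4)-\P^0(I>\Lambda/2)
\ge1-\frac{16}\Lambda-\frac{40\sigma^4}{\Lambda^2}.
\end{align*}
Thus $\beta_\N(\tau)\ge1-C/\Lambda$, which with \eqref{eq:Lambda} proves the second inequality of the proposition.
It also provides a constant $\Lambda_0\ge1$ such that $\beta_\N(\tau)\ge1/2$ whenever $\Lambda\ge\Lambda_0$.

\paragraph{Bounded $\Lambda$.}
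Assume now that $\Lambda<\Lambda_0$, and take $F=\arctan U$.
Adding $\chi$ to $N'$ changes $U$ by $X_\chi=\sum_{x\in\chi}\widetilde N''(\Gamma(x,\cdot))$.
Adding it to $N''$ changes $U$ by $X'_\chi=\sum_{y\in\chi}\widetilde N'(\Gamma(\cdot,y))$.
Adding it to both changes $U$ by $X_\chi+X'_\chi+\Gamma_\chi$.
By \eqref{eq:var} and Minkowski's inequality,
\begin{equation}\label{eq:XX}
\E^s\bigl[X_\chi^2\bigr]\le\sigma^2\chi(a)^2,\qquad\E^s\bigl[(X'_\chi)^2\bigr]\le\sigma^2\chi(a')^2 .
\end{equation}
We have $\nabla_\chi F=P_\chi+R_\chi$, where
\begin{align*}
P_\chi&=\arctan(U+X_\chi+X'_\chi+\Gamma_\chi)-\arctan(U+X_\chi+X'_\chi)\ge0,\\
R_\chi&=\arctan(U+X_\chi+X'_\chi)-\arctan(U+X_\chi)-\arctan(U+X'_\chi)+\arctan U .
\end{align*}
The function $\arctan$ and its first two derivatives are bounded, so $|R_\chi|\le C(1\wedge|X_\chi|)(1\wedge|X'_\chi|)$.
By the Cauchy--Schwarz inequality and \eqref{eq:XX}, $\E^s|R_\chi|\le C(1\wedge\chi(a))(1\wedge\chi(a'))$.
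In view of \eqref{eq:rankone}, the contribution of $R_\chi$ to \eqref{eq:interp} is at most $C\beta_\N(\tau)$ in absolute value.

To bound the contribution of $P_\chi$ from below, keep only $s\le1/(4\Lambda_0)$ and $|\chi|=2$.
For such $s$, we have $\P^s(D\ge1)\le\E^s[1\wedge D]\le s\Lambda\le1/4$.
For such $\chi$, \eqref{eq:I} and \eqref{eq:XX} provide a constant $C_0$ with $\P^s(|I+X_\chi+X'_\chi|>C_0)\le1/4$.
Thus $|U+X_\chi+X'_\chi|\le C_0+1$ with probability at least $1/2$.
Since $\Gamma_\chi\le1$, it follows that $\E^sP_\chi\ge c\,\Gamma_\chi$.
Now \eqref{eq:interp} and \eqref{eq:Lambda} give
\[
\pi\beta_\N(\tau)\ge\Delta_\tau(F)\ge c\,\langle h,\psi\rangle-C\beta_\N(\tau),
\]
which proves the first inequality of the proposition.

\subsection{Proof of Corollary \ref{cor:rates}}

(a) A moderate rate satisfies $\varrho(\tau/k^2)\le Ck^C\varrho(\tau)$, with $C$ depending on $\varrho$.
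If $\kappa=O(\varrho)$, then $\kappa/\varrho$ is bounded on $[0,\infty)$ by Lemma \ref{lem:kappa}, and
\[
\frac{\beta_\N(\tau)}{\varrho(\tau)}\le C\sum_{k\ge1}q^kk^C\,\frac{\kappa(\tau/k^2)}{\varrho(\tau/k^2)} .
\]
The right-hand side is bounded, and it tends to $0$ if $\kappa=o(\varrho)$.
Conversely, if $\beta_\N\to0$, then $\kappa(2\tau)\le C\beta_\N(\tau)$ for large $\tau$.
Together with $\varrho(2\tau)\asymp\varrho(\tau)$, this gives the remaining claims.

(b) Compare the series with integrals, and integrate \eqref{eq:twosided} using
$\int_0^\infty\tau^p\kappa(\tau/k^2)\,\dd\tau=k^{2p+2}\int_0^\infty\tau^p\kappa(\tau)\,\dd\tau$.

(c) We have $\kappa(\tau)\le\int_\tau^\infty th(t)\,\dd t=o(\tau^{-\gamma})$.
The first claim follows from (a) if $\gamma>0$, and from Theorem \ref{thm:criterion}(i) if $\gamma=0$.
For the converse, choose $t_1\ge2$ and $t_{n+1}\ge t_n+1$ with $\omega(t_n/2)\le4^{-n}$.
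Let $h$ be the indicator function of $\bigcup_{n\ge1}(t_n,t_n+2^{-n-1}t_n^{-1-\gamma}]$.
Then $\norm{h}_1<1$, the moment of order $1+\gamma$ is finite, and \eqref{eq:sparse} applies.
Hence $\beta_\N(t_n/2)\ge c\,2^{-n}t_n^{-\gamma}$, as required.

\section{Proof of Theorem \ref{thm:exact}}\label{sec:proof2}

\subsection{Layout of the proof}

Put $\varepsilon_\tau=\tau r(\tau)$, which is regularly varying with index $-\theta$.
Limits are taken as $\tau\to\infty$.
The first lemma says that only the direct action of the past on the intensity after time $\tau$ matters at leading order.
This action is
\[
\zeta^*_j(t)=\1_{\{t>\tau\}}\sum_i\int_{(-\infty,0]}h_{ij}(t-s)\,\widetilde N_i(\dd s).
\]

\begin{lemma}\label{lem:leading}
There are deterministic functions $b=b^\tau\ge\eta$ with $\norm{b-\eta}_\infty\to0$ such that, if $\Y$ has law $Q_b$ and is independent of $\N$,
\[
\sup_{|F|\le1}\Bigl|\Delta_\tau(F)-\E\bigl[F(\N^-,\Y^+)V_b(\zeta^*)\bigr]\Bigr|=o(\varepsilon_\tau).
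\]
\end{lemma}

For $\phi\in\mathcal H$, let $\phi^\tau(t)=\tau^{-1/2}\phi(t/\tau-1)\1_{\{t>\tau\}}$, and define
\[
W_\tau^-(\phi)=\tau^{-1/2}\sum_i\int_{(-\infty,0]}\phi_i(-s/\tau)\,\widetilde N_i(\dd s),
\qquad
W_\tau^+(\phi)=V_b(\phi^\tau).
\]
These are linear maps from $\mathcal H$ to $L^2(\P)$, bounded uniformly in $\tau$, and independent of each other.

\begin{lemma}\label{lem:clt}
For every $\phi\in\mathcal H$, the variables $W_\tau^-(\phi)$ and $W_\tau^+(\phi)$ converge in distribution to centred normal variables with respective variances $\int\phi^\intercal\bm\Sigma\phi$ and $\int\phi^\intercal\mathbf J\phi$.
\end{lemma}

Through $\lambda^b$, the variable $W^+_\tau(\phi)$ depends on the points in the gap $(0,\tau]$.
The last lemma shows that this dependence is negligible.

\begin{lemma}\label{lem:gap}
For every $\phi\in\mathcal H$, there are $\sigma(\Y^+)$-measurable variables $\widehat W_\tau(\phi)$ such that $\E|\widehat W_\tau(\phi)-W^+_\tau(\phi)|\to0$.
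\end{lemma}

By independence, the map that sends the kernel $\phi(u)\phi'(v)^\intercal$ to $W^-_\tau(\phi)W^+_\tau(\phi')$ extends to an operator $\mathcal T_\tau$ from $L^2(\R_+^2;\R^{d\times d})$ to $L^2(\P)$, bounded uniformly in $\tau$.
The change of variables $s=-\tau u$, $t=\tau(1+v)$ gives, for large $\tau$,
\[
V_b(\zeta^*)=\varepsilon_\tau\,\mathcal T_\tau(\mathbf K^\tau),
\qquad
K^\tau_{ij}(u,v)=\frac{h_{ij}(\tau(1+u+v))}{r(\tau)} .
\]
Indeed, the iterated integral and $\mathcal T_\tau$ agree on product kernels, and both are continuous in the kernel.
By Potter's bounds \citep[Theorem 1.5.6]{Bingham1987}, $K^\tau_{ij}(u,v)\le C(1+u+v)^{-1-\theta/2}$ for large $\tau$.
Hence $\mathbf K^\tau$ converges in $L^2$ to $\mathbf K(u,v)=(1+u+v)^{-1-\theta}\mathbf A$.

Write the kernel \eqref{eq:hankel} as $\sum_ns_ne_n(u)e'_n(v)^\intercal$, with $(e_n)$ and $(e'_n)$ orthonormal in $\mathcal H$.
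Then $\mathbf K=\sum_ns_n(\bm\Sigma^{-1/2}e_n)(\mathbf J^{-1/2}e'_n)^\intercal$.
Fix $p\ge1$ and put
\[
X_n=W^-_\tau(\bm\Sigma^{-1/2}e_n),\qquad\widehat X_n=\widehat W_\tau(\mathbf J^{-1/2}e'_n),\qquad U_p=\sum_{n\le p}s_nX_n\widehat X_n .
\]
Lemmas \ref{lem:leading} and \ref{lem:gap}, with the independence of $\N$ and $\Y$, give
\begin{equation}\label{eq:finite}
\limsup_{\tau\to\infty}\sup_{|F|\le1}\Bigl|\frac{\Delta_\tau(F)}{\varepsilon_\tau}-\E\bigl[F(\N^-,\Y^+)U_p\bigr]\Bigr|\le C\Bigl(\sum_{n>p}s_n^2\Bigr)^{1/2}.
\end{equation}
The vectors $X=(X_n)_{n\le p}$ and $\widehat X=(\widehat X_n)_{n\le p}$ are functions of $\N^-$ and $\Y^+$ respectively.
By Lemma \ref{lem:clt} and the Cram\'er--Wold device, they converge in distribution to independent standard normal vectors $G$ and $G'$.
Along any sequence $\tau\to\infty$, the variables $X$, $\widehat X$ and $U_p$ are uniformly integrable, since each is within $o(1)$ in $L^1$ of a sequence bounded in $L^2$.

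For $\beta_\N$, the best choice of $F$ is the sign of $U_p$. It gives
\[
\frac12\E|U_p|\longrightarrow\frac12\E\Bigl|\sum_{n\le p}s_nG_nG'_n\Bigr|=\frac1{\sqrt{2\pi}}\E\Bigl[\Bigl(\sum_{n\le p}s_n^2G_n^2\Bigr)^{1/2}\Bigr].
\]

For $\alpha_\N$, let $\mathcal A\in\sigma(\N^-)$ and $\mathcal B\in\sigma(\Y^+)$.
With $|\cdot|$ the Euclidean norm,
\[
\bigl|\E[\1_{\mathcal A}\1_{\mathcal B}U_p]\bigr|=\Bigl|\sum_{n\le p}s_n\E[\1_{\mathcal A}X_n]\,\E[\1_{\mathcal B}\widehat X_n]\Bigr|\le s_1\bigl|\E[\1_{\mathcal A}X]\bigr|\,\bigl|\E[\1_{\mathcal B}\widehat X]\bigr| .
\]
Now $|\E[\1_{\mathcal A}X]|\le\sup_{|z|=1}\E(z^\intercal X)_+$.
This supremum tends to $(2\pi)^{-1/2}$, because the functions $z\mapsto\E(z^\intercal X)_+$ are uniformly Lipschitz and converge pointwise on the sphere to that value.
The same holds for $\widehat X$.
The supremum over $\mathcal A$ and $\mathcal B$ is thus at most $s_1/(2\pi)+o(1)$.
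The events $\mathcal A=\{X_1>0\}$ and $\mathcal B=\{\widehat X_1>0\}$ attain $s_1/(2\pi)$ in the limit.

Letting $p\to\infty$ in \eqref{eq:finite} proves both statements of the theorem.

\subsection{Proof of Lemma \ref{lem:leading}: the leading term}

Karamata's theorem \citep[Theorem 1.5.11]{Bingham1987} gives
\begin{equation}\label{eq:karamata}
\int_x^\infty h(t)^2\,\dd t\asymp xr(x)^2,\qquad\int_x^\infty th(t)^2\,\dd t\asymp\varepsilon_x^2 .
\end{equation}
By Potter's bounds, there is then an $x_0$ such that
\begin{equation}\label{eq:potter}
\tau\int_x^\infty h(t)^2\,\dd t\le C(\tau/x)^{2+2\theta}\varepsilon_\tau^2,\qquad x_0\le x\le\tau .
\end{equation}

Fix $\delta\in(0,1/2]$ and let $k_\tau=\lfloor\tau^{1/4}\rfloor$, so that $\ell_{k_\tau}\to\infty$.
We apply Proposition \ref{prop:expansion} with
\[
\xi'=\sum_{k>k_\tau}\xi^k[h],\qquad\xi''=\sum_{k\le k_\tau}\xi^k[h].
\]
By \eqref{eq:momk}, $\E\norm{\xi'}_1\le C\tau q_0^{k_\tau}=o(\varepsilon_\tau)$.
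The $\Z_k$ are disjoint parts of $\N$, and all delays that occur in $\xi''$ exceed $\ell_{k_\tau}$.
Therefore $\norm{b-\eta}_\infty\le m\int_{\ell_{k_\tau}}^\infty h\to0$.

Next,
\[
\zeta-\zeta^*=\zeta^0[h]\1_{(\ell_0,\tau]}+\sum_{k=1}^{k_\tau}\zeta^k[h].
\]
By \eqref{eq:mom0} and \eqref{eq:potter}, the first term has mean square norm at most $C\delta\tau\int_{\tau/2}^\infty h^2\le C\delta\varepsilon_\tau^2$, where $C$ does not depend on $\delta$.
By \eqref{eq:momk}, \eqref{eq:potter} and dominated convergence,
\[
\sum_{k=1}^{k_\tau}\bigl(\E\norm{\zeta^k[h]}_2^2\bigr)^{1/2}\le C\varepsilon_\tau\sum_{k\ge1}\Bigl(\frac{k(k+1)}\delta\Bigr)^{1+\theta}w_k(\tau)^{1/2}=o(\varepsilon_\tau).
\]
Finally, $\E\norm{\zeta^*}_2^2=O(\varepsilon_\tau^2)$ by \eqref{eq:mom0} and \eqref{eq:karamata}.

It follows that $\E\norm{\zeta}_2^2=O(\varepsilon_\tau^2)=o(\varepsilon_\tau)$ and that $\E|V_b(\zeta)-V_b(\zeta^*)|\le(C\sqrt\delta+o(1))\varepsilon_\tau$.
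For each fixed $\delta$, the supremum in the lemma is thus at most $(C\sqrt\delta+o(1))\varepsilon_\tau$.
We conclude by letting $\delta=\delta(\tau)$ tend to $0$ slowly enough.

\subsection{Proof of Lemma \ref{lem:clt}: Gaussian limits}

Since the maps $W^\pm_\tau$ are uniformly bounded, we may assume that $\phi$ is continuous with compact support in $(0,\infty)$.
We extend it by $0$ to $\R$.

\paragraph{The past.}
The variable $W^-_\tau(\phi)$ is the centred sum over clusters of $z_\tau(\chi)=\tau^{-1/2}\sum_{(t,i)\in\chi}\phi_i(-t/\tau)$, where $t$ is the time and $i$ the type of a point.
Let $\mathbf S$ be the vector that counts the points of each type in a cluster.
Dominated convergence gives
\[
\int z_\tau^2\,\dd\nu=\sum_l\eta_l\E_l\int_\R\Bigl(\sum_{(t,i)\in\chi}\phi_i(u-t/\tau)\Bigr)^2\dd u\longrightarrow\int\phi^\intercal\Bigl(\sum_l\eta_l\E_l[\mathbf S\mathbf S^\intercal]\Bigr)\phi .
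\]
In the same way, $\int|z_\tau|^3\,\dd\nu=O(\tau^{-1/2})$.
Expanding the characteristic function $x\mapsto\exp\int(e^{\mathrm ixz_\tau}-1-\mathrm ixz_\tau)\,\dd\nu$ proves asymptotic normality.

To identify the variance, let $\mathbf R=(\mathbf I-\M)^{-1}$.
Its $l$-th row, written as a column, is $\mathbf r_l=\E_l\mathbf S$.
Decomposing a cluster at its first generation gives $\E_l[\mathbf S\mathbf S^\intercal]=\mathbf r_l\mathbf r_l^\intercal+\sum_jM_{lj}\E_j[\mathbf S\mathbf S^\intercal]$.
Hence
\[
\sum_l\eta_l\E_l[\mathbf S\mathbf S^\intercal]=\sum_{l,j}\eta_lR_{lj}\,\mathbf r_j\mathbf r_j^\intercal=\sum_jm_j\mathbf r_j\mathbf r_j^\intercal=\bm\Sigma .
\]

\paragraph{The future.}
In the time scale $v=t/\tau-1$, the variable $W_\tau^+(\phi)$ is the final value of a martingale whose jumps are at most $C\tau^{-1/2}$.
Its predictable quadratic variation at time $v$ is
\begin{equation}\label{eq:bracket}
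\sum_j\int_0^v\frac{\phi_j(u)^2}{\lambda^b_j(\tau(1+u))}\,\dd u .
\end{equation}
By the martingale central limit theorem \citep[Section VIII.3]{Jacod2003}, it suffices to show that \eqref{eq:bracket} converges in probability to $\int_0^v\phi^\intercal\mathbf J\phi$.

We can build $\Y$ from a stationary Hawkes process with intensities $\lambda^\circ_j$.
To do so, delete the clusters started on $(-\infty,0]$ and add independent clusters with immigration rate $b-\eta$.
Taking the mean contribution of each group to the intensity at time $t>\tau$, we find
\[
\E\bigl|\lambda^b_j(t)-\lambda^\circ_j(t)\bigr|\le\sum_l\eta_l\E_l\bigl[S\1_{\{L>\tau\}}\bigr]+\norm{b-\eta}_\infty\sum_l\E_lS\longrightarrow0 .
\]
Both intensities are at least $\eta_*$, so we may replace $\lambda^b_j$ by $\lambda^\circ_j$ in \eqref{eq:bracket}.
The process $1/\lambda_j^\circ$ is bounded, stationary and ergodic.
The ergodic theorem gives the required limit, after approximating $\phi_j^2$ uniformly by step functions.

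\subsection{Proof of Lemma \ref{lem:gap}: removing the points in the gap}

The $L^1$-distance from $W^+_\tau(\phi)$ to the $\sigma(\Y^+)$-measurable variables is Lipschitz in $\phi$, uniformly in $\tau$.
We may therefore assume that $\phi$ is bounded and supported in some interval $[0,T]$.
For $t>\tau$, put
\[
\rho_j(t)=\sum_i\int_{(0,\tau]}h_{ij}(t-s)\,(Y_i-\E Y_i)(\dd s),
\qquad
\widehat\lambda_j(t)=\lambda^b_j(t)-\rho_j(t).
\]
Thus $\widehat\lambda_j$ is obtained from $\lambda_j^b$ by replacing the contribution of the gap by its mean.
It is predictable, it is at least $\eta_*$, and it depends only on $\Y^+$.

For large $\tau$ we have $b\le2\eta$, so the intensity measure of the clusters of $\Y$ is at most $2\nu$.
The first moment bound and the argument for \eqref{eq:var} give
\[
\E|\rho_j(\tau+x)|\le e(x):=C\min\Bigl\{1,\Bigl(\int_x^\infty h^2\Bigr)^{1/2}\Bigr\},
\]
and $e(x)=o(x^{-1/2})$ by \eqref{eq:karamata}.
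Define
\[
\widehat W_\tau(\phi)=\sum_j\int_\tau^\infty\phi^\tau_j(t)\Bigl(\frac{Y_j(\dd t)}{\widehat\lambda_j(t)}-\dd t\Bigr).
\]
The variable $W_\tau^+(\phi)$ is given by the same formula with $\lambda_j^b$ in place of $\widehat\lambda_j$.
Since $Y_j$ has intensity $\lambda^b_j$,
\[
\E\bigl|\widehat W_\tau(\phi)-W^+_\tau(\phi)\bigr|\le\sum_j\int_\tau^\infty|\phi^\tau_j(t)|\,\E\frac{|\rho_j(t)|}{\widehat\lambda_j(t)}\,\dd t\le\frac{C\norm{\phi}_\infty}{\sqrt\tau}\int_0^{T\tau}e(x)\,\dd x\longrightarrow0 .
\]

\end{document}
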